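# The Error Floor of Decentralized Saddle Point Methods with Exact Local Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely a network can approach first-order stationarity when each node holds a smooth $\rho$-weakly convex-weakly concave summand of a min-max objective over two Euclidean balls of radius $D$. The known guarantee for the decentralized proximal point method levels off at an error of order $\rho D$. We show that, for deterministic algorithms on sufficiently large networks, this floor has a sharp constant $\gamma^*\in(0,1]$. It is the worst-case unavoidable residual of the same problem in an infinite-dimensional Hilbert space.

For $\gamma>\gamma^*$, residual $\gamma\rho D$ is reached with a dimension-independent number of gradient evaluations. For $\gamma<\gamma^*$, it requires $\exp(d^{1-o(1)})$ evaluations in dimension $O(d)$, on instances whose smoothness ratio depends only on $\gamma$. The lower bound persists when any small constant fraction of the nodes may pool their functions and solve non-convex non-concave subproblems exactly, with an adversary choosing which stationary point is returned. We characterize $\gamma^*$ but do not determine its numerical value.

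## 1 Introduction

Consider the saddle point problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ f(x,y),\qquad f=\frac1N\sum_{n=1}^N f_n, \tag{1}$$

where $f_n$ is held by node $n$ of a network and need be neither convex in $x$ nor concave in $y$. Let $z=(x,y)$ and $F=(\nabla_xf,-\nabla_yf)$, and let $\mathcal N(z)$ be the normal cone of $\mathcal Z=\mathcal X\times\mathcal Y$. The nodes must agree on a point with small residual

$$r_f(z)=\operatorname{dist}\big(0,\ F(z)+\mathcal N(z)\big). \tag{2}$$

Liu et al. [1] proposed a decentralized proximal point method, DPPSP, for $\rho$-weakly convex-weakly concave problems on a domain of size $D$. Unless a Minty condition holds, their bound has a term that does not decay. At their largest stepsize, $1/(2\rho)$, this term is of order $\rho D$.

There are two natural ways to try to lower this floor. One is to spend a number of steps that grows with the dimension, as cutting-plane methods do. The other is to let the nodes solve harder subproblems. The stepsize restriction serves to make the local subproblem strongly monotone. A single node that could take proximal steps of unlimited size would solve (1) at once.

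We prove that neither approach lowers the optimal floor for deterministic algorithms on a large network. There is a universal constant $\gamma^*\in(0,1]$ with the following properties.

- For every $\gamma>\gamma^*$, a fixed finite pattern of proximal steps reaches residual $\gamma\rho D$ in all dimensions (Theorem 1).
- For every $\gamma<\gamma^*$, deterministic algorithms have nearly exponential cost in the dimension (Theorem 2). This holds even if each group of at most $\tau(\gamma)N$ nodes can obtain an exact, adversarially selected stationary point of any subproblem built from its functions.

Thus a constant number of monotone proximal steps is as accurate, in the worst case, as polynomially many exact non-monotone local solves. The constant $\gamma^*$ measures how badly stationary points can fail to exist in Hilbert space.

Section 2 gives the assumptions and defines $\gamma^*$. Section 3 specifies the local solvers, and Section 4 gives the algorithm. The results are stated in Section 5, followed by concluding remarks in Section 6. All proofs are in the appendix.

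### 1.1 Related Work

**Saddle point problems.** Proximal methods converge under Minty conditions [1, 2]. Without such conditions, Daskalakis, Skoulakis and Zampetakis [3] proved hardness for coupled constraints. For product constraints, Bernasconi and Castiglioni [4] proved PPAD-hardness. Bernasconi, Castiglioni, Celli and Hollender [5] proved a $2^{d^{\Omega(1)}}$ query lower bound on the cube at inverse-polynomial accuracy, and asked about constant accuracy. Our bound is for deterministic algorithms in the Euclidean normalization, where it holds at every constant accuracy below the optimal one. Our proof that $\gamma^*>0$ adapts the gadget of [4, 5].

**Fixed points.** Exponential lower bounds for Brouwer fixed points go back to [6]. Diakonikolas [7] gave algorithms for mildly expansive maps that reach this hardness boundary up to a constant factor. The study of unavoidable residuals in infinite dimension began with Goebel [8]; see also [9, 10].

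**Decentralized lower bounds.** The bounds in [11, 12] concern convex-concave problems and algorithms confined to a gradient span. We impose no span restriction and allow non-monotone local solves.

**Dimension reduction and online learning.** Linear Johnson–Lindenstrauss maps [13] fail on adaptive inputs [14]. Terminal embeddings [15] compare adaptive queries with a fixed point set, and [16] studies online embeddings of general metrics. We need mutual consistency among all the adaptively chosen vectors. Our construction uses a minimax step as in [15] and adapts the recursion of Beimel, Nissim and Stemmer [17].

Kerger et al. [18] turn approximate convex data into exact data, with an error that grows with the number of queries. We avoid such growth by spreading the information over the nodes. That argument enumerates the mistakes of an online learner, as in [19].

**Notation.** Norms are Euclidean or Hilbert norms unless indicated. The closed unit ball is $B$, and $\Pi_C$ is the projection onto $C$. We write $\log^*$ for the iterated logarithm. A vector $b$ is a $\theta$-subgradient of $h$ at $a$ if $h(a')\ge h(a)+\langle b,a'-a\rangle-\theta$ for all $a'$ in the domain.

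## 2 Preliminaries

**Definition 1.** A function $f$ is *$\rho$-weakly convex-weakly concave* if $f+\frac\rho2(\|x\|^2-\|y\|^2)$ is convex in $x$ and concave in $y$.

**Assumption 1.** The sets $\mathcal X\subset\mathbb R^p$ and $\mathcal Y\subset\mathbb R^q$ are balls of radius $D$ centered at the origin.

**Assumption 2.** Each $f_n$ is $\rho$-weakly convex-weakly concave, with $\rho>0$, and has an $L$-Lipschitz gradient.

Under these assumptions $F+\rho I$ is monotone. Hence, for each center $c$, there is a unique $z=\operatorname{prox}(c)$ with

$$2\rho(c-z)\in F(z)+\mathcal N(z). \tag{3}$$

This is the proximal step of size $1/(2\rho)$. It is $2$-Lipschitz in $c$, and $r_f(z)\le2\rho\|c-z\|$.

The assumptions also make sense with $\ell_2$ in place of $\mathbb R^p$ and $\mathbb R^q$. We call such an $f$, with any finite $L$, a *Hilbert instance*.

**Definition 2.** The *floor constant* is

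$$\gamma^*=\sup_{\text{Hilbert instances }f}\ \ \inf_{z\in\mathcal Z}\frac{r_f(z)}{\rho D}.$$

In finite dimension the infimum is zero by Brouwer's theorem. The ratio is invariant under rescaling, so the proofs may fix $\rho$ and $D$.

## 3 Problem Formulation

For the lower bound, communication is free. The algorithm sees all earlier answers and may process them with unlimited computation.

**Definition 3.** A *call* consists of a nonempty set $S$ of nodes, an integer $m\ge1$, and a condition on the data

$$\big(z_i,\ f_n(z_i),\ \nabla f_n(z_i)\big)_{i\le m,\ n\in S},\qquad z_i\in\mathcal Z.$$

The condition must be satisfiable for all local functions obeying Assumption 2. The oracle returns some data satisfying it. The *cost* of the call is $m|S|$, and the work of finding the points is not charged. An algorithm must succeed for every sequence of valid answers.

The main example is the following. Let $F_n$ be the operator of $f_n$. For any weights $\alpha_n$ and any continuous field $Q$, one may ask for a solution of

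$$0\in\sum_{n\in S}\alpha_nF_n(z)+Q(z)+\mathcal N(z), \tag{4}$$

which exists by Brouwer's theorem. This covers gradient evaluations, local resolvents of every stepsize, and exact stationary points of local surrogates. Taking $m>1$ also allows searches for tuples, such as pairs of points with equal gradients.

The returned data must certify the answer. In particular, a call cannot demand a globally optimal point or an arbitrary encoding of $f_n$.

## 4 Algorithm

Fix a sequence $(\lambda^t,\mu^t)_{t\ge1}$ in which every pair of finitely supported rational sequences occurs infinitely often. It does not depend on the instance or the dimension.

> **Algorithm 1.** For $t=1,\dots,T$, set
> $$c^t=\Big(\sum_{i<t}\lambda^t_ix^i,\ \sum_{i<t}\mu^t_iy^i\Big),\qquad z^t=(x^t,y^t)=\operatorname{prox}(c^t).$$
> Return the $z^t$ that minimizes $\|c^t-z^t\|$.

On a network, the nodes approximate each proximal step by projected gradient steps, averaging their gradients along a spanning tree. The algorithm serves to locate the floor, and we give no explicit bound on the $T$ that it needs.

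## 5 Theoretical Results

**Proposition 1.** $0<\gamma^*\le1$.

**Theorem 1.** *For every $\gamma>\gamma^*$ there is $T(\gamma)$ such that, under Assumptions 1–2 and in all dimensions, Algorithm 1 returns a point with $r_f\le\gamma\rho D$.*

*Let $\kappa=2+L/\rho$. On a connected network of diameter $\Delta$, the same residual is reached with $O_\gamma(\kappa^2\log\kappa)$ gradient evaluations per node and $O_\gamma(\Delta\kappa^2\log\kappa)$ communication rounds.*

Our main result is the matching lower bound.

**Theorem 2.** *For every $\gamma\in(0,\gamma^*)$ there are $\tau>0$ and $\kappa<\infty$ with the following property. Let $\beta\in(0,1)$, let $d\ge d_0(\gamma,\beta)$, and put $p=2d+1$, $q=d$ and $T=\lfloor\exp(d^\beta)\rfloor$. Let $N\ge1/\tau$.*

*Consider a deterministic algorithm whose calls each involve at most $\tau N$ nodes and have total cost at most $T$, and which outputs at most $T$ points. There are local functions satisfying Assumption 2, with $L\le\kappa\rho$ and $\|\nabla f_n\|\le\kappa\rho D$, and valid answers to the calls, such that every output has*

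$$r_f(z)>\gamma\rho D.$$

Evaluating $f$ and $\nabla f$ takes $N$ single-node calls. Taking $N=\lceil1/\tau\rceil$ therefore shows that $\gamma^*$ is also the threshold for deterministic centralized first-order algorithms with an exact oracle.

Some restriction on $|S|$ is necessary, since one call with all $N$ nodes solves the problem. Determinism is also necessary in this generality. By Hoeffding's inequality on a net, the average operator of $O_\gamma(d)$ randomly sampled nodes is, with high probability, uniformly within $\gamma\rho D$ of $F$ on these instances. So when $N/d$ is a large constant, one call to a random group succeeds, while every deterministic adaptive choice of groups has nearly exponential cost.

The proof of Theorem 2 makes $\mathbb R^d$ imitate $\ell_2$. In each round of the *pairing game*, a challenger picks a vector in either space, and a responder answers with a vector of the same norm in the other space. Write $v_i\in\mathbb R^d$ and $\hat v_i\in\ell_2$ for the pair of round $i$.

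**Theorem 3.** *For $\epsilon,\beta\in(0,1)$ and $d\ge d_0(\epsilon,\beta)$, the responder has a deterministic strategy that guarantees*

$$|\langle v_i,v_j\rangle-\langle\hat v_i,\hat v_j\rangle|\le\epsilon\|v_i\|\|v_j\|\qquad\text{for all }i,j\le\exp(d^\beta).$$

This alone does not give Theorem 2. An exact solver finds a stationary point, and there the imitation of a Hilbert instance must fail. We therefore encode the instance by affine minorants of a convex function and distribute them over the nodes. An exact solve may permanently prevent the participating nodes from holding certain minorants. We choose the answers so that each minorant is excluded by only a constant number of calls, however many calls are made. The remaining nodes can then refute the output.

## 6 Conclusion

For deterministic algorithms on large networks, the error floor of weakly convex-weakly concave saddle point problems is exactly $\gamma^*\rho D$. Exact local solvers, in the sense of Definition 3, do not lower it. We have not determined the numerical value of $\gamma^*$. We also leave open the floor for two nodes with exact solvers, for randomized algorithms with single-node calls, and for protocols with arbitrary messages.

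## 7 Appendix

Auxiliary symbols are local to each subsection, except that the models of Section 7.2 are used in Sections 7.3 and 7.4.

### 7.1 Proof of Proposition 1

**Upper bound.** We use Goebel's two-step argument [8], with $\rho=D=1$. The operator $F+I+\mathcal N$ is maximal monotone with bounded domain, hence onto. Choose $z_1$ whose image contains $0$, and $z_2$ whose image contains $z_1$. Then $r_f(z_1)\le\|z_1\|$ and $r_f(z_2)\le\|z_2-z_1\|$. Monotonicity gives $\langle z_1,z_2-z_1\rangle\ge0$, so

$$r_f(z_1)^2+r_f(z_2)^2\le\|z_2\|^2\le2.$$

**A smooth sparse map.** For positivity we use two published results.

- A convex subset of a normed space that is not totally bounded has a Lipschitz self-map whose displacement is bounded away from zero [9].
- A bounded Lipschitz real function on a Hilbert space has uniform approximations with bounded Lipschitz gradient. The bounds depend only on its Lipschitz constant and the accuracy [20].

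Apply the first to $\{s\in\ell_2:s\ge0,\ \sum s_k\le1\}$ and precompose with the projection onto this set. We get a Lipschitz map $S^0$ with $\|S^0(u)-u\|\ge2c$ on $\ell_2$, for some $c\in(0,1]$.

Put $\beta=c^2/3$, and approximate each coordinate $S^0_k$ within $\beta/2$ by a function $S^1_k$ as in the second result. Let $\vartheta$ be smooth, with $0\le\vartheta(t)\le t_+$, equal to $0$ for $t\le\beta$ and to $t$ for $t\ge2\beta$. Set $S_k=\vartheta(S^1_k)$.

Then $|S_k-S^0_k|\le\min(3\beta,S^0_k)$, so $\|S-S^0\|^2\le3\beta$. Hence

$$S\ge0,\qquad\|S(u)\|\le2,\qquad\|S(u)-u\|\ge c.$$

Near any $u$, only the coordinates with $S^0_k(u)>\beta/4$ can be nonzero. There are at most $m=4/\beta$ of them. In particular, $S$ has a bounded Lipschitz derivative.

**The objective.** Let $\chi:\mathbb R\to[0,1]$ be smooth, compactly supported, and equal to $1$ on $[0,9]$. Put

$$\psi(u,v)=-\chi(\|u\|^2)\,\chi(\|v\|^2)\,\langle v,S(u)\rangle.$$

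Then

$$\|u+\nabla_v\psi(u,v)\|\ge c\qquad\text{whenever }\|v\|\le1. \tag{5}$$

Take square-summable variables $u_{ki},v_{ki}\in\ell_2$, indexed by $k\ge1$ and $|i|\le n$, and write $v_k=(v_{ki})_i$. Define

$$s_k=\varsigma(\|v_k\|^2),\qquad\Theta_k=\omega\big(S_k(s)-s_k\big),\qquad\Psi_k=\sum_i\psi(u_{ki},v_{ki}).$$

Here $\varsigma$ is a smooth step rising from $0$ to $3$ on $[1/2,1]$, and $\omega$ is a smooth step rising from $0$ to $1$ on $[0,c/(2\sqrt m)]$. As in [4, 5], we give the copies different quadratic coefficients:

$$\Phi=\sum_{k,i}\Big(\langle u_{ki},v_{ki}\rangle+\frac{ci}2\|v_{ki}\|^2\Big)+\sum_k\Theta_k\Psi_k.$$

Locally the last sum has at most $m$ nonzero terms, so it has a bounded Lipschitz gradient. Moreover,

$$\nabla_{v_{ki}}\Phi=u_{ki}+\Theta_k\nabla_v\psi(u_{ki},v_{ki})+(ci+\Delta_k)v_{ki}, \tag{6}$$

where $\Delta_k=2\varsigma'(\|v_k\|^2)\sum_j\Psi_j\,\partial_{s_k}\Theta_j$. Thus $|\Delta_k|\le C\sup_j|\Psi_j|$, where $C$ denotes constants independent of $n$.

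Suppose that $\|\nabla\Phi\|\le c/4$ at some point. Since $\psi$ has bounded support and $|\psi|\le2\|v\|$, equation (6) gives

$$|\psi(u_{ki},v_{ki})|\le\frac{C}{1+|ci+\Delta_k|}.$$

Summing over $i$ gives $|\Psi_k|\le C\log n$. Fix $n$ so large that this forces $|\Delta_k|\le cn$.

If $\Theta_k=0$, then $\nabla_{u_k}\Phi=v_k$, so $s_k=0$. If $\Theta_k>0$, then $s_k<S_k(s)$. In both cases $0\le s_k\le S_k(s)$.

If $\Theta_k=1$, choose $i$ with $|ci+\Delta_k|\le c/2$. Equations (5) and (6) force $\|v_{ki}\|>1$. Then $s_k=3>S_k(s)$, which is impossible. Hence $0\le S_k(s)-s_k<c/(2\sqrt m)$ for all $k$, and at most $m$ of these differences are nonzero. This contradicts $\|S(s)-s\|\ge c$. So $\|\nabla\Phi\|>c/4$ everywhere.

Finally, make the bounded invertible change of variables

$$x_{ki},\ y_{ki}=\big(u_{ki}+\tfrac{ci}2v_{ki}\pm v_{ki}\big)/\sqrt2.$$

The quadratic part of $\Phi$ becomes $\frac12(\|x\|^2-\|y\|^2)$, so $\|F(z)-z\|\le C_0$ for some $C_0$. Restrict to balls of radius $C_0+1$. The residual is at least $1$ on the boundary and is bounded away from zero in the interior. The gradient is Lipschitz, so this is a Hilbert instance with $\rho=L$. ∎

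### 7.2 Convex Models

Fix $K>0$. In $E\times E$, where $E$ is $\mathbb R^d$ or $\ell_2$, let $\mathcal A=B\times4B$ and $\mathcal B=KB\times B$. A *model* is a finite-valued supremum of affine functions with slopes in $\mathcal B$, regarded as a function with domain $\mathcal A$. At each point it has a subgradient in $\mathcal B$. Its *gap* is

$$\operatorname{gap}(h)=\inf\{\|b-a\|:\ a=(a_1,a_2)\in\mathcal A,\ \|a_2\|<4,\ b\in\partial h(a)\}.$$

Suppose that $b$ is a $\theta$-subgradient at $a\in B\times3B$, with $\theta<1$. Then

$$\|b-a\|\ge\operatorname{gap}(h)-2\sqrt\theta. \tag{7}$$

Indeed, let $\bar a$ minimize $h+\frac12\|\cdot-a-b\|^2$, so that $\bar b=a+b-\bar a\in\partial h(\bar a)$. Adding the two subgradient inequalities gives $\|\bar a-a\|^2\le\theta$, which implies (7).

We pass from instances to models by partial conjugation [21].

**Lemma 1.** *Let $\rho=D=1$, let $g=f+\frac12(\|x\|^2-\|y\|^2)$, and for $x\in B$ and arbitrary $w$ put*

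$$h_f(x,w)=\max_{y\in B}\ g(x,y)+\langle w,y\rangle.$$

*Then $(v,y)\in\partial h_f(x,w)$ if and only if $y\in B$ and $(v-x,w-y)\in F(x,y)+\mathcal N(x,y)$. For a Hilbert instance, $h_f$ restricts to a model, for some $K$, with gap at least $\inf r_f$.*

*Proof.* The subgradient inequality says that

$$h_f(x',w')-\langle w',y\rangle\ge h_f(x,w)-\langle w,y\rangle+\langle v,x'-x\rangle.$$

By biconjugation, the infimum of the left side over $w'$ is $g(x',y)$ if $y\in B$, and $-\infty$ otherwise. So the inequality holds exactly when $y$ attains the maximum defining $h_f(x,w)$ and $v$ is a subgradient of $g(\cdot,y)$ on $B$ at $x$. This is the stated inclusion.

For the last assertion, take $K\ge\sup\|\nabla_xg\|$. Restricting to $\mathcal A$ does not change the subgradients at points with $\|w\|<4$. ∎

Conversely, let $h_1,\dots,h_N$ be models with $|h_n|\le M$, and put

$$E_n=\{(a,\sigma):a\in\mathcal A,\ h_n(a)\le\sigma\le M\}.$$

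Given $\eta>0$, write the minimizing variable as $x=(u,\eta w,\eta\sigma)$, and let $\xi=(u,w,\sigma)$. Define

$$f_n(x,y)=\sigma-\langle w,y\rangle+\frac1{2\eta}\operatorname{dist}^2(\xi,E_n)-\frac12\|x\|^2+\frac12\|y\|^2 \tag{8}$$

on balls of radius $D_\eta=\sqrt{1+\eta^2(16+M^2)}$. These functions satisfy Assumption 2 with $\rho=1$. Their gradients and smoothness constants are bounded in terms of $\eta$ and $M$.

The $y$-block $e_y$ of the least-norm residual at $z$ is the least-norm element of $w-y+\mathcal N_{\mathcal Y}(y)$. Hence the point

$$a(z)=(\Pi_Bu,\ y+e_y)$$

does not depend on the models.

**Lemma 2.** *Let $\theta\in(0,1/2]$, and let $\eta$ be sufficiently small in terms of $\theta,K,M$. Then $D_\eta\le1+\theta$. If $r_f(z)\le3/2$, then $a=a(z)\in B\times3B$, and there is $b$ with $\|b\|\le4$ and $\|b-a\|\le r_f(z)+\theta$ such that, for more than half of the nodes $n$,*

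$$\max_kh_k(a')\ge h_n(a)+\langle b,a'-a\rangle-\theta\qquad\text{for all }a'\in\mathcal A. \tag{9}$$

*Proof.* Let $(e_x,e_y)$ be the least-norm residual, let $e_u$ be the first block of $e_x$, and set $b=(u+e_u,y)$. The bounds on $a$ and $\|b\|$ are immediate.

The vector $x+e_x$ has norm at most $3$ and is a subgradient of $f(\cdot,y)+\frac12\|\cdot\|^2$ on $\mathcal X$. Compare with $\xi'=(a',\max_kh_k(a'))$, which is feasible and lies in every $E_n$. With $\delta^2=\frac1N\sum_n\operatorname{dist}^2(\xi,E_n)$, we get

$$\max_kh_k(a')\ge\sigma+\langle b,a'-(u,w)\rangle+\frac{\delta^2}{2\eta}-3\eta\|\xi'-\xi\|. \tag{10}$$

Let $C$ denote constants depending only on $K$ and $M$. Since $\|\xi\|\le C+\delta$, inequality (10) gives $\delta^2\le C\eta(1+\delta)$. Thus $\delta\le C\sqrt\eta$.

More than half of the nodes satisfy $\operatorname{dist}(\xi,E_n)\le2\delta$. In particular, $\|u-\Pi_Bu\|\le2\delta$, which bounds $\|b-a\|$.

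Write $y+e_y=w+\mu y$, where $\mu\ge0$, and $\mu>0$ only if $\|y\|=D_\eta\ge1$. Models are $1$-Lipschitz in their second block. So for these nodes,

$$h_n(a)\le\sigma+\mu\|y\|+C\delta\le\sigma+\mu\|y\|^2+C\delta\le\sigma+\langle b,a-(u,w)\rangle+C\delta.$$

Substituting this into (10) proves (9). ∎

**Lemma 3.** *Every model over $\ell_2$ has gap at most $\gamma^*$.*

*Proof.* Apply Lemma 2 with $N=1$, and then (7). The resulting Hilbert instance has radius at most $1+\theta$, and its residual is everywhere at least $\min\{3/2,\ \operatorname{gap}(h)-2\sqrt\theta-\theta\}$. Let $\theta\to0$ and use $\gamma^*\le1$. ∎

### 7.3 Proof of Theorem 1

Let $\rho=D=1$. Suppose that for every $T$ some instance has $2\|c^t-z^t\|>\gamma$ for all $t\le T$. Define

$$(v^t,w^t)=2c^t-z^t,\quad a^t=(x^t,w^t),\quad b^t=(v^t,y^t),\quad\sigma^t=h_f(a^t)-h_f(a^1).$$

By (3) and Lemma 1,

$$\sigma^s\ge\sigma^t+\langle b^t,a^s-a^t\rangle,\qquad a^t+b^t=2c^t,\qquad\|a^t-b^t\|\ge\gamma. \tag{11}$$

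For fixed $t$, these quantities are bounded independently of the instance. Pass to a diagonal subsequence along which all $\sigma^t$, $\langle x^s,x^t\rangle$ and $\langle y^s,y^t\rangle$ converge. Realize the limits by sequences in $\ell_2$, with closed spans $H_1$ and $H_2$. Then (11) holds for all $s,t$, and the centers are dense in $H_1\times H_2$.

Enlarge the data to all triples

$$\big(a^t+(0,w),\ b^t+(v,0),\ \sigma^t\big),\qquad v\perp H_1,\quad w\perp H_2.$$

Both inequalities in (11) persist, and the sums $a+b$ are now dense in $\ell_2\times\ell_2$. Keep the triples $(a',b',\sigma')$ with $\|a'+b'\|\le11$, and put

$$h=\sup\big(\sigma'+\langle b',\cdot-a'\rangle\big).$$

This defines a model with $K=12$. On the whole space, $b'$ is a subgradient of this supremum at $a'$.

Let $b\in\partial h(a)$ with $\|a_2\|<4$ and $\|a-b\|\le2$. Then $\|a+b\|<11$, and $b$ is also a subgradient on $B\times\ell_2$. Monotonicity gives

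$$\|(a-b)-(a'-b')\|\le\|(a+b)-(a'+b')\|.$$

By density, $\|a-b\|\ge\gamma$. Thus $\operatorname{gap}(h)\ge\min(\gamma,2)>\gamma^*$, contradicting Lemma 3.

For the network, apply this conclusion to some $\gamma'\in(\gamma^*,\gamma)$. The operator $F+2(\cdot-c)$ is $1$-strongly monotone and $\kappa$-Lipschitz. After $O(\kappa^2\log(\kappa/\theta))$ projected steps of size $\kappa^{-2}$, the iterate $\tilde z$ has subproblem residual at most $\theta$. Hence

$$\|\tilde z-\operatorname{prox}(c)\|\le\theta,\qquad r_f(\tilde z)\le2\|c-\tilde z\|+\theta.$$

The coefficients are fixed and $\operatorname{prox}$ is $2$-Lipschitz, so all accumulated errors are $O_\gamma(\theta)$. Choose $\theta$ small in terms of $\gamma$. Each evaluation of $F$ takes at most $2\Delta$ rounds on a breadth-first spanning tree. ∎

### 7.4 Proof of Theorem 2

**Setup.** By Lemma 1, there is a model $h$ over $\ell_2$ with $\operatorname{gap}(h)>\gamma$. Choose $\epsilon\in(0,1/10)$ with

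$$\operatorname{gap}(h)-9\sqrt\epsilon>\gamma(1+\epsilon).$$

Let $h^*(\hat b)=\max_{\hat a\in\mathcal A}\langle\hat b,\hat a\rangle-h(\hat a)$. Choose $R\ge5$ with $\|(\hat b,h^*(\hat b))\|\le R$ on $\mathcal B$. Note that $\|(a,1)\|\le R$ on $\mathcal A$. Put

$$s=\lceil4R^4/\epsilon^2\rceil,\qquad\tau=\frac1{2s}.$$

We use the functions (8) over $\mathbb R^d$, with $M=R^2$ and with $\eta$ given by Lemma 2 for $\theta=\epsilon$. This fixes $\kappa$.

To *pair* a two-block vector means to submit both blocks to the game of Theorem 3, played with accuracy $\epsilon/R^2$. Each submission is a separate item with its own partner. Pairing preserves membership in $\mathcal A$ and $\mathcal B$. For paired vectors of norm at most $R$,

$$|\langle a,b\rangle-\langle\hat a,\hat b\rangle|\le\epsilon.$$

Each paired $b\in\mathcal B$ defines an affine *piece*

$$\ell_b(a)=\langle b,a\rangle-h^*(\hat b).$$

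We have $|\ell_b|\le R^2$ on $\mathcal A$. For every paired $a\in\mathcal A$, regardless of the order of pairing,

$$\ell_b(a)\le h(\hat a)+\epsilon. \tag{12}$$

Node $n$ has a model $h_n$, initially $\ell_0$, and a finite set $P_n$ of *frozen* points, initially empty. Its model will only increase, will never change on $P_n$, and will stay below the maximum of the pieces created so far.

When we report data of $f_n$ at a point $z$, we freeze the $\mathcal A$-component of $\Pi_{E_n}\xi$. Afterwards $E_n$ shrinks but retains this projection. Therefore all reported data remain exact.

**Step 1: raising a model.** Given a maximum $\ell$ of finitely many pieces, define

$$h_n[\ell]=\max\Big(h_n,\ \sup\{\phi\text{ affine with slope in }\mathcal B:\ \phi\le\ell\text{ on }\mathcal A,\ \phi\le h_n\text{ on }P_n\}\Big).$$

This is a permitted update. We claim that each $a\in\mathcal A$ has a *witness* $a'\in\mathcal A$ such that, for every affine $\phi$ with slope in $\mathcal B$,

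$$\phi\le h_n\text{ on }P_n\ \text{ and }\ \phi(a')\le\ell(a')\quad\Longrightarrow\quad\phi(a)\le h_n[\ell](a). \tag{13}$$

Let $\mathcal C$ be the convex hull of the graphs of $\ell$ over $\mathcal A$ and of $h_n$ over $P_n$. It is compact. The supremum above, evaluated at $a$, equals

$$\max_{b\in\mathcal B}\ \min_{(\bar a,\bar\sigma)\in\mathcal C}\ \bar\sigma+\langle b,a-\bar a\rangle.$$

Exchange the maximum and the minimum. An optimal $(\bar a,\bar\sigma)$ is a convex combination of frozen graph points and one point $(a',\sigma')$ with $\sigma'\ge\ell(a')$. A function $\phi$ satisfying the hypotheses of (13) has $\phi(\bar a)\le\bar\sigma$, and the claim follows.

**Step 2: many candidate answers.** For each call we construct

$$J=s\big(1+T(s+T)\big)^s+1$$

candidate answers, in order.

We use a fixed online learner in Hilbert space. It chooses $\hat b_i\in\mathcal B$, then sees $\hat a_i\in\mathcal A$ and gains $\langle\hat b_i,\hat a_i\rangle-h^*(\hat b_i)$. The gain is concave and $2R$-Lipschitz in $\hat b_i$. Projected supergradient ascent from $0$ therefore has regret at most $2R^2\sqrt s\le\epsilon s$ over $s$ rounds [22].

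Candidate $j$ is constructed as follows.

1. Run the learner on the partners of every sequence of fewer than $s$ witnesses from the earlier candidates of this call, including the empty sequence. Pair its next choice in each case.
2. Let $\ell^j$ be the maximum of the resulting pieces.
3. Take any valid answer for the models $(h_n[\ell^j])_{n\in S}$.
4. Choose and pair a witness for each point that this answer would freeze. Let $W_j$ be the set of these witnesses, so that $|W_j|\le T$.

For an affine $\phi$, define its *excess*

$$\operatorname{ex}_j(\phi)=\max_{a'\in W_j}\big(\phi(a')-\ell^j(a')\big).$$

*Claim A. Every piece $\ell_b$, including any created later, has $\operatorname{ex}_j(\ell_b)>3\epsilon$ for fewer than $s$ candidates of this call.*

Otherwise, take $s$ such candidates in order, with maximizing witnesses $a_1,\dots,a_s$. Run the learner on their partners. Its $i$th choice $\hat b_i$ was included in the $i$th of these candidates, so $\ell_b(a_i)>\ell_{b_i}(a_i)+3\epsilon$. In Hilbert space, $\hat b$ then gains over $\epsilon$ more than $\hat b_i$ in every round. This contradicts the regret bound.

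**Step 3: selecting an answer.** We maintain a list of affine functions called *experts*, identified with their coefficient vectors in $\mathbb R^{2d+1}$. Initially the list holds the zero function, at depth $0$.

For each expert $e$, mark the first $s$ candidates with $\operatorname{ex}_j(e)>4\epsilon$, or all such candidates if there are fewer. Record a maximizing witness for each mark. Select a candidate that no expert has marked, return its answer, and adopt its models and frozen points.

Then keep all experts, and give each expert $e$ of depth less than $s$ the following children:

- $e-\epsilon R^{-2}(a',1)$, for each witness $a'$ recorded for $e$;
- $e+\epsilon R^{-2}(a',1)$, for each witness $a'$ of the selected candidate.

There are at most $T$ calls, and each creates at most $s+T$ children per expert. So there are never more than $(1+T(s+T))^s$ experts, and an unmarked candidate always exists.

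*Claim B. For every piece $\ell_b$, fewer than $s$ calls have $\operatorname{ex}_j(\ell_b)>5\epsilon$ at their selected candidate $j$.*

Follow a chain of experts starting from zero, moving to a child at each such call. Let $e$ be the current expert.

If $\operatorname{ex}_j(e)\le4\epsilon$, some $a'\in W_j$ has $\ell_b(a')-e(a')>\epsilon$. Move to the corresponding child with the plus sign.

Otherwise $e$ marked $s$ other candidates, because $j$ is unmarked. By Claim A, $\ell_b$ has excess at most $3\epsilon$ at one of them. The recorded witness then has $e(a')-\ell_b(a')>\epsilon$. Move to the corresponding child with the minus sign.

Each move is a perceptron step. It decreases the squared distance between the coefficients of $e$ and $\ell_b$ by more than $\epsilon^2/R^2$. That squared distance is initially at most $R^2$, which proves the claim.

**Step 4: refuting the outputs.** An output with $\|e_y\|>3/2$ already has residual greater than $\gamma D_\eta$. For each other output $z$, pair $a=a(z)$. Choose $\hat b_0\in\partial h(\hat a)\cap\mathcal B$ and pair it. Let $\phi=\ell_{b_0}-5\epsilon$, so that

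$$\phi(a)\ge h(\hat a)-6\epsilon.$$

By Claim B, the exceptional calls for $\ell_{b_0}$ involve at most $s\tau N=N/2$ nodes in total. For every other node, induction over its calls using (13) shows that $\phi\le h_n$ on $P_n$. Replace $h_n$ by $\max(h_n,\phi)$ at these nodes. Doing this for all outputs fixes the instance and preserves every answer.

Suppose that an output has $r_f(z)\le3/2$ in this instance. Take $b$ from Lemma 2 and pair it. Also pair a maximizer $\hat a'$ of $\langle\hat b,\cdot\rangle-h$. Some node both received $\phi$ and satisfies (9). Together with (12), this gives

$$h(\hat a')+\epsilon\ \ge\ \max_kh_k(a')\ \ge\ \phi(a)+\langle b,a'-a\rangle-\epsilon\ \ge\ h(\hat a)+\langle\hat b,\hat a'-\hat a\rangle-9\epsilon.$$

By the choice of $\hat a'$, the vector $\hat b$ is a $10\epsilon$-subgradient of $h$ at $\hat a$. Now (7) yields

$$r_f(z)\ \ge\ \|b-a\|-\epsilon\ \ge\ \|\hat b-\hat a\|-\sqrt{2\epsilon}-\epsilon\ \ge\ \operatorname{gap}(h)-9\sqrt\epsilon\ >\ \gamma D_\eta.$$

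The construction uses $O(T(JT+1)^s)=T^{O_\gamma(1)}$ pairings. For large $d$, Theorem 3 provides these when applied with any exponent in $(\beta,1)$. Rescaling gives the prescribed $\rho$ and $D$. ∎

### 7.5 Proof of Theorem 3

We begin with a stable way to select a point at which a distribution function crosses from $0$ to $1$. The recursion on interval lengths follows [17].

**Lemma 4.** *To each nondecreasing $H:\{0,\dots,T\}\to[0,1]$ with $H(0)=0$ and $H(T)=1$, one can assign a probability vector $\nu_H$ supported on $\{t:H(t)>0,\ H(t-1)<1\}$ so that*

$$\|\nu_H-\nu_{H'}\|_1\le\Lambda(T)\|H-H'\|_\infty,\qquad\Lambda(T)=e^{O(1+\log^*T)}.$$

*Proof.* For $T\le4$, use the increments of $H$. Otherwise, extend $H$ by $0$ and $1$ to all integers. For $0\le k\le\lceil\log_2T\rceil$, put

$$w_k=\max_t\big(H(t+2^k)-H(t)\big).$$

Let $\tilde H(0)=0$, and let $\tilde H(k+1)$ be $6w_k-4$ clipped to $[0,1]$. Recursively draw $k+1$ from $\nu_{\tilde H}$. Then $w_k>2/3$, and $w_{k-1}<5/6$ if $k\ge1$.

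Put $l=\max(1,2^{k-1})$. Draw a multiple $t$ of $l$ with probability proportional to

$$\min\Big\{H(t),\ 1-H(t-1),\ \big(H(t+3l)-H(t-3l)-\tfrac12\big)_+\Big\}.$$

This has the required support. Every interval of mass above $1/2$ contains the median $t^*=\min\{t:H(t)\ge1/2\}$, so at most six weights are nonzero.

Some weight is at least $1/12$. For $k=0$, take $t^*$. For $k\ge1$, the grid cell $(t,t+l]$ containing $t^*$ has mass below $5/6$. Thus $H(t)>1/12$ or $H(t+l)<11/12$, and the corresponding endpoint has its first two terms above $1/12$. Its third term exceeds $1/6$, because $w_k>2/3$.

Let $\delta=\|H-H'\|_\infty$. Each weight changes by at most $2\delta$. For a $k$ that can be drawn under both functions, the normalized weights therefore differ by at most $576\delta$ in $\ell_1$. Also $\|\tilde H-\tilde H'\|_\infty\le12\delta$. Hence

$$\Lambda(T)\le12\,\Lambda(\lceil\log_2T\rceil+1)+576.\qquad∎$$

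Next consider a one-sided game. In round $t\le T$, the responder receives $u_t$ in the unit ball of $\ell_2$ and returns $y_t\in\mathbb R^d$. It then receives $x_t$ in the unit ball of $\mathbb R^d$ and returns $v_t$ in the unit ball of $\operatorname{span}(u_1,\dots,u_t)$.

**Lemma 5.** *For fixed $\theta\in(0,1)$, there is $d_\theta(T)=(\log T)^{1+o(1)}$ such that, whenever $d\ge d_\theta(T)$, the responder can guarantee for all $s,t$ that*

$$|\langle y_s,y_t\rangle-\langle u_s,u_t\rangle|\le8\sqrt\theta,\qquad|\langle x_s,y_t\rangle-\langle v_s,u_t\rangle|\le8\sqrt\theta.$$

*Proof.* A game of finite length is determined. It therefore suffices to beat each deterministic challenger with positive probability. By online Gram–Schmidt, assume that $u_t\in\mathbb R^t\subset\mathbb R^T$. Set

$$A=1+8\theta^{-2},\qquad M=\lceil A^{\Lambda(T)/\theta}\rceil,\qquad n=\lceil128M^2/\theta\rceil.$$

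**Step 1: sparse approximate projections.** Let $|p|_t=\inf\{\sum|c_i|:p=\sum_{i\le t}c_iu_i\}$. For $\|u\|\le1$, let $p_{t,j}(u)$ minimize

$$\|u-p\|^2+2^{1-j}|p|_t,$$

and let $V_{t,j}(u)$ be the minimum. Define

$$P_tu=n^{-1/2}(p_{t,j}(u))_{j=1}^n,\qquad\iota u=n^{-1/2}(u,\dots,u).$$

The map $P_t$ is nonlinear. For an interval $I=(s,t]$, write $P_Iu=P_tu-P_su$.

The numbers $\mu_u(t)=\frac1n\sum_j(V_{t-1,j}-V_{t,j})$ form a measure of mass at most $1$. By strong convexity,

$$\|P_Iu\|^2\le\mu_u(I). \tag{14}$$

Since $V_{t,j+1}\le V_{t,j}-2^{-j}|p_{t,j}|_t$, we have $\sum_j2^{-j}|p_{t,j}|_t\le1$. Optimality gives $|\langle u-p_{t,j},p\rangle|\le2^{-j}|p|_t$. Therefore

$$|\langle\iota u-P_tu,\ P_su'\rangle|\le1/n\qquad(s\le t). \tag{15}$$

In particular,

$$|\langle P_Iu,P_Ju'\rangle|\le4/n\qquad\text{for disjoint intervals }I,J. \tag{16}$$

Testing with $p=u_i$ shows that $\|\iota u_i-P_tu_i\|^2\le2/n$ for $i\le t$. Finally, $P_tu$ is a combination of the vectors $e_j\otimes u_i$ with $i\le t$, whose coefficients have $\ell_1$-norm at most $2^n$.

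**Step 2: time labels.** Given $u$ and $t$, let $\mu$ be the restriction of $\mu_u$ to $[1,t]$, plus a unit mass at $t$. Put $C(r)=\lfloor M\mu([1,r])\rfloor$. The jump times of $C$ are the right endpoints of at most $2M$ blocks partitioning $[1,t]$. For $s$ in a block $I$, define

$$Q_I(r)=\max\{1,\ C(r)-C(s-1)\},\qquad H_I=\min\{1,\ \log_MQ_I\}.$$

These do not depend on the choice of $s\in I$. The distribution $\nu_I=\nu_{H_I}$ is supported on $[\max I,t]$. Set

$$Z_tu=\sum_I\sqrt{\nu_I}\otimes P_Iu.$$

We claim that for all $t,t'$ and all $u,u'$ in the unit ball,

$$|\langle Z_tu,Z_{t'}u'\rangle-\langle P_tu,P_{t'}u'\rangle|\le4\theta. \tag{17}$$

Use primes for the objects belonging to $(u',t')$. Put $\omega_{IJ}=1-\langle\sqrt{\nu_I},\sqrt{\nu'_J}\rangle$, so that $0\le\omega_{IJ}\le\min\{1,\frac12\|\nu_I-\nu'_J\|_1\}$. Split each of $I$ and $J$ into $I\cap J$ and at most two other intervals. By (14) and (16), the left side of (17) is at most

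$$\frac{128M^2}n+\sum_{I,J}\omega_{IJ}\sqrt{\mu(I\cap J)\,\mu'(I\cap J)}.$$

The first term is at most $\theta$.

Let $U$ be the union of the cells $I\cap J$ for which $Q'_J(r)>AQ_I(r)$ for some $r$. Rounding changes the scaled mass of an interval by less than $1$. So each $s\in U$ starts an interval with

$$\mu([s,r])\le\frac2{A-1}\,\mu'([s,r]).$$

Cover $U$ greedily from the left by disjoint such intervals. This gives $\mu(U)\le4/(A-1)=\theta^2/2$. By Cauchy–Schwarz, these cells contribute at most $\theta$. The same holds with the two measures exchanged.

On every remaining cell, $\|H_I-H'_J\|_\infty\le\log_MA$. By Lemma 4, these cells contribute at most $\Lambda(T)\log_MA\le\theta$. This proves (17).

**Step 3: consistency over time.** Let $Z_{t'}^{\le t}u$ be the part of $Z_{t'}u$ with labels at most $t$. We claim that

$$\|Z_{t'}^{\le t}u_{t'}-Z_tu_{t'}\|^2\le17\theta\qquad\text{for all }t,t'. \tag{18}$$

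If $t'\le t$, nothing is truncated, and (17) bounds the left side by $16\theta+8/n$.

If $t'>t$, write $u=u_{t'}$. Only blocks contained in $[1,t]$ contribute to $Z_{t'}^{\le t}u$. Applying (16) twice gives

$$\|Z_{t'}^{\le t}u\|^2\le\sum_{I\subset[1,t]}\|P_Iu\|^2+\frac{16M^2}n\le\|P_tu\|^2+\theta.$$

By (15) and (17),

$$\langle Z_{t'}^{\le t}u,Z_tu\rangle=\langle Z_{t'}u,Z_tu\rangle\ge\|P_tu\|^2-5\theta,\qquad\|Z_tu\|^2\le\|P_tu\|^2+4\theta.$$

Expanding the square proves (18).

**Step 4: fresh random matrices.** After receiving $u_t$, draw a matrix $G_t:\mathbb R^n\otimes\mathbb R^T\to\mathbb R^d$ with independent uniform entries $\pm d^{-1/2}$. Define a linear map $G$ by $G(e_t\otimes p)=G_tp$. The responses in round $t$ will depend only on $G_1,\dots,G_t$.

Let $\mathcal F$ consist of all possible vectors $\sqrt{\nu_I}$ and their restrictions to intervals. This family is fixed in advance. It has at most $T^2(T+1)^M$ members, since $\min(Q_I,M)$ is a nondecreasing integer function.

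An *atom* is a vector $\varphi\otimes e_j\otimes u_i$ with $\varphi\in\mathcal F$ supported on $[i,T]$. Every $Z_tu$, and each of its truncations, is a combination of atoms with coefficient $\ell_1$-norm at most $W=M2^{n+2}$. Put $\delta=\theta/(12W^2)$. With positive probability, both of the following hold:

- $|\langle G\alpha,G\alpha'\rangle-\langle\alpha,\alpha'\rangle|\le3\delta$ for all atoms $\alpha,\alpha'$;
- $|\langle x_t,G\alpha\rangle|\le\delta$ for all $t$ and all atoms whose labels exceed $t$.

For the first statement, let the atoms have indices $i\le i'$. Condition on $G_1,\dots,G_{i'-1}$, which fixes both atoms. Split $\alpha=\alpha^{<}+\alpha^{\ge}$ at label $i'$. Standard concentration for sign matrices [23] gives, except with probability $O(e^{-\Omega(\delta^2d)})$,

$$|\langle G\alpha^{\ge},G\alpha'\rangle-\langle\alpha,\alpha'\rangle|\le\delta,\qquad|\langle G\alpha^{<},G\alpha'\rangle|\le\delta\|G\alpha^{<}\|.$$

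The diagonal case, applied to the atom $\alpha^{<}$, gives $\|G\alpha^{<}\|\le2$. For the second statement, condition on the matrices up to time $\max(t,i-1)$.

A union bound succeeds once $d\ge C\delta^{-2}(M\log T+\log n)$. The right side is at most

$$\log T\cdot\exp\exp\exp\big(O_\theta(\log^*T)\big)=(\log T)^{1+o(1)}.$$

On this event, $G$ preserves inner products among the vectors $Z_tu$ and their truncations within $\theta/4$. It preserves their squared distances within $\theta$.

**Step 5: the responses.** Return $y_t=GZ_tu_t$. The first inequality of the lemma follows from (17) and $\|\iota u_t-P_tu_t\|^2\le2/n$.

To choose $v_t$, consider finitely many $g_k$ in the unit ball and coefficients with $\sum|\lambda_k|\le1$. Put $g=\sum\lambda_kg_k$ and $p=\sum\lambda_kP_tg_k$. By (15), $\|p\|^2\le\langle\iota g,p\rangle+1/n$, so $\|p\|^2\le\|g\|^2+2/n$. Hence

$$\Big\|\sum_k\lambda_kGZ_tg_k\Big\|\le\|g\|+\sqrt{6\theta}.$$

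The vector $Z_tu$ depends only on the projection of $u$ onto $\operatorname{span}(u_1,\dots,u_t)$. Choose $v_t$ in the unit ball of that span to minimize

$$\sup_{\|u\|\le1}|\langle x_t,GZ_tu\rangle-\langle v_t,u\rangle|.$$

By the minimax theorem and the preceding inequality, the minimum is at most $\sqrt{6\theta}$.

For any $t'$, split $Z_{t'}u_{t'}$ at label $t$. The later part contributes at most $W\delta\le\theta$ to $\langle x_t,y_{t'}\rangle$. The earlier part is controlled by (18). Therefore

$$|\langle x_t,y_{t'}\rangle-\langle v_t,u_{t'}\rangle|\le\sqrt{6\theta}+\sqrt{18\theta}+\theta\le8\sqrt\theta.\qquad∎$$

**From one side to two.** We finish with an approximate form of Pełczyński's decomposition. Identify the Hilbert space with $\mathcal H=\bigoplus_{k\ge1}\mathbb R^d$.

Normalize the inputs in Lemma 5, use zero for unneeded inputs, and store all answers. This gives online operations $X:\mathcal H\to\mathbb R^d$ and $Y:\mathbb R^d\to\mathcal H$ with

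$$\langle Xu,Xu'\rangle\approx\langle u,u'\rangle,\qquad\langle x,Xu\rangle\approx\langle Yx,u\rangle,\qquad\|Yx\|\le\|x\|.$$

Here $\approx$ allows an error of $O(\sqrt\theta)$ times the product of the norms of the two arguments.

Put $x^+=XYx$ and $x^-=x-x^+$. Then

$$\langle x^-,Xu\rangle\approx0,\qquad\langle x^+,x'^+\rangle\approx\langle Yx,Yx'\rangle,\qquad\langle x^\pm,x'\rangle\approx\langle x^\pm,x'^\pm\rangle.$$

For a challenge $x\in\mathbb R^d$, write $u_0=x$ and $(u_k)_{k\ge1}=Yx$, and answer

$$\Psi x=(u_k^++u_{k-1}^-)_{k\ge1}.$$

For a challenge $w\in\mathcal H$, answer

$$\Phi w=X\big((w_k^++w_{k+1}^-)_{k\ge1}\big)+w_1^-.$$

Expanding, and summing the errors by Cauchy–Schwarz, gives

$$\begin{aligned}
\langle\Psi x,\Psi x'\rangle&\approx\langle Yx,Yx'\rangle+\langle x^-,x'^-\rangle\approx\langle x,x'\rangle,\\
\langle\Phi w,\Phi w'\rangle&\approx\sum_k\big(\langle w_k^+,w_k'^+\rangle+\langle w_k^-,w_k'^-\rangle\big)\approx\langle w,w'\rangle,\\
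\langle\Phi w,x\rangle&\approx\sum_k\big(\langle w_k^+,u_k\rangle+\langle w_k^-,u_{k-1}\rangle\big)\approx\langle w,\Psi x\rangle.
\end{aligned}$$

Rescaling each answer to the required norm changes it by a factor $1+O(\sqrt\theta)$.

The identification of $\ell_2$ with $\mathcal H$ can be built online, by sending the new orthogonal component of a challenge in round $t$ to the $t$th summand. Outputs of $Y$ lie in the span of earlier inputs of $X$. So all vectors in round $t$ lie in the first $t$ summands, and $T$ rounds use $O(T^2)$ operations of Lemma 5. Taking $\theta$ to be a sufficiently small multiple of $\epsilon^2$ completes the proof. ∎
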